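\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}
\def\mkvc{\textsc{max $k$-vertex cover}\xspace}
\def\opt{\mathrm{opt}}
\def\lp{\mathrm{lp}}
\def\ind{\mathrm{ind}}
\def\val{\mathrm{val}}
\def\Pen{\mathrm{Pen}}
\def\E{\mathbb{E}}
\def\pE{\widetilde{\mathbb{E}}}
\def\Z{\mathbb{Z}}

\title{Randomized local search beats every polynomial-size linear relaxation for maximum $k$-vertex cover in bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bonnet, Escoffier, Paschos and Stamoulis asked how combinatorial algorithms compare with linear programming for \mkvc in bipartite graphs. We prove that ratio $8/9+\varepsilon$ requires linear relaxations of size $2^{N^{\Omega_\varepsilon(1)}}$ for infinitely many orders~$N$, in the usual model where the edges enter only through the objective. So the known ratio~$8/9$ is optimal for polynomial-size relaxations. This is a case of a lower bound for all constraint satisfaction problems with a cardinality constraint, which also excludes every constant ratio for \textsc{min bisection} in this model. In contrast, guessing cardinalities and running a randomized local search over a constant number of colors gives expected ratio~$0.92$ for \mkvc, in every graph.
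\end{abstract}

\section{Introduction}

An instance of \mkvc consists of a graph and an integer~$k$. One looks for~$k$ vertices that together touch as many edges as possible. The problem is \textbf{NP}-hard even in bipartite graphs~\cite{AS14,CMPS}.

The natural linear program has ratio~$3/4$ in general graphs~\cite{AgS} and~$8/9$ in bipartite ones~\cite{CMPS}. Bonnet, Escoffier, Paschos and Stamoulis~\cite{BEPS} asked whether combinatorial methods can compete with linear programming in the bipartite case, and obtained~$0.821$ by a numerical analysis. The demand-query algorithm of~\cite{BDO} yields~$8/9$, since a demand query is here a minimum cut computation. Semidefinite hierarchies give, in all graphs, any ratio below a constant $\alpha>0.92$~\cite{RT,Man}. Numerically $\alpha\approx0.929$, which agrees with the Unique Games hardness in general graphs~\cite{AuS}.\footnote{The preprint~\cite{Pas} announces an approximation scheme for bipartite graphs. Its inequality~(5) credits added vertices with edges that may already be covered, so we do not regard that claim as established.}

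These results leave both sides of the comparison open. A larger linear program might exceed~$8/9$, and so might a combinatorial algorithm.

\medskip\noindent
\textbf{Our Contribution.} We first determine what linear programming can do. Linear relaxations are understood in the sense of~\cite{CLRS,KMR}, recalled in Section~\ref{prelim}: any auxiliary variables are allowed, and the constraints may depend on the vertex set and on~$k$, but not on the edges. No complexity assumption is used.

\begin{theorem}\label{thm:bip}
For every $\varepsilon>0$ there is $\delta>0$ such that, for infinitely many~$N$ and $k=2N/7$, every linear relaxation of size at most $2^{N^\delta}$ for \mkvc in $N$-vertex bipartite graphs has ratio less than $8/9+\varepsilon$. This holds even for simple unweighted graphs of degree $O_\varepsilon(1)$ with fixed color classes.
\end{theorem}

This follows from our main result, Theorem~\ref{thm:csp}, which covers every constraint satisfaction problem (CSP) with a cardinality constraint. Roughly, a gap between the natural linear program and the best product distribution, on a single instance, is inherited by all relaxations of size $2^{N^\delta}$. In particular such relaxations give no constant ratio for \textsc{min bisection}, and they satisfy the analogue of the Small-Set Expansion Hypothesis~\cite{RS10} (Corollary~\ref{cor}).

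Without a cardinality constraint, the corresponding theorem is obtained from Sherali--Adams gaps~\cite{CMM,GT} and the lifting theorems of~\cite{CLRS,KMR}; see also the reductions in~\cite{BPR}. Those lifting theorems place the hard instance on a vanishing fraction of the variables. A cardinality constraint then no longer restricts it, and our problem becomes trivial. We prove a lifting theorem that adds no variable: all hard instances are relabelings of one instance. It requires a Sherali--Adams solution with short-range dependence. The proof combines the density-restoring partitions of~\cite{GPW,KMR} with a Fourier estimate in the style of~\cite{GKKRW}. Instances that use all variables were treated in~\cite{BCR} for the different task of refuting random CSPs.

We then show that a combinatorial algorithm passes the barrier.

\begin{theorem}\label{thm:alg}
For every $\varepsilon>0$, the randomized local search algorithm of Section~\ref{algo} has expected ratio at least $\alpha-\varepsilon$ for \mkvc in every edge-weighted $n$-vertex graph. It uses $O_\varepsilon(n^3)$ operations on real numbers.
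\end{theorem}

The ratio is that of~\cite{RT,Man}; what is new is the kind of algorithm that reaches it. It sorts by degree, guesses how an optimum meets the sets computed so far (the device of~\cite{BEPS}, here iterated), and changes one color at a time, accepting some worsening moves. It calls no linear or semidefinite solver. The search is non-oblivious~\cite{KMSV}, with a potential modeled on low-rank semidefinite programming~\cite{BM,MMMO}, and its constants are far from practical. The closest earlier work concerns Langevin dynamics over continuous vectors~\cite{LE} and locally stationary distributions~\cite{LMRRW}. Enumerating unions of color classes goes back to~\cite{RS09}.

\section{Preliminaries}\label{prelim}

Fix a finite domain~$D$, a finite family of functions $D^r\to[0,1]$, and a rational probability vector~$\kappa$ on~$D$ with positive entries. An \emph{instance}~$I$ on a set~$V$ of variables is a probability distribution on constraints $e=(\varphi,v_1,\dots,v_r)$, where~$\varphi$ is in the family and the~$v_j$ are distinct. An assignment $x\in D^V$ is \emph{feasible} if it uses each $a\in D$ exactly $\kappa_a|V|$ times. Its value is $\val_I(x)=\E_e\,\varphi(x_{v_1},\dots,x_{v_r})$, and $\opt(I)$ is the best feasible value. The \emph{weight} of a variable is the probability that a constraint contains it.

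The \emph{basic linear program} chooses distributions~$p_v$ on~$D$, whose average over $v\in V$ is~$\kappa$, and for each constraint a distribution~$\mu_e$ on~$D^r$ with marginals $p_{v_1},\dots,p_{v_r}$. It maximizes $\E_e\E_{\mu_e}\varphi$. Let $\lp(I)$ be its value, and let $\ind(I)$ be the maximum when every~$\mu_e$ must be a product distribution. Both are defined even if $\kappa|V|$ is not integral.

A \emph{linear relaxation of size~$K$} on~$V$ consists of a polyhedron~$Q$ given by~$K$ inequalities and any equations, a point $\hat x\in Q$ for each feasible~$x$, and an affine function~$w_I$ for each instance, such that $w_I(\hat x)=\val_I(x)$. Its value on~$I$ is $\sup_Q w_I$. Its \emph{ratio} is the infimum of $\opt(I)/\sup_Qw_I$. If the value on~$I$ is at most~$c$, then Farkas' lemma gives, as in~\cite{Yan},
\begin{equation}\label{farkas}
c-\val_I(x)=\sum_{j=0}^K a_j(I)\,b_j(x)\quad\text{for all feasible }x,\qquad a_j,b_j\ge0,
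\end{equation}
where $b_0=1$ and~$b_j(x)$ is the slack of~$\hat x$ in the $j$-th inequality.

For $a\in\Z_q^n$ let $\chi_a(z)=\exp(2\pi\sqrt{-1}\,\langle a,z\rangle/q)$, and let~$|a|$ be the size of the support of~$a$. The \emph{density} of a set is its uniform measure. If $B\subseteq\Z_q^n$ has density $\beta>0$ and $p\ge2$, then
\begin{equation}\label{level}
\sum_{|a|=\ell}\bigl|\E_{y\in B}\,\chi_a(y)\bigr|^2\le(qp)^\ell\beta^{-2/p}.
\end{equation}
Indeed, the degree-$\ell$ part~$g$ of~$1_B$ satisfies $\|g\|_p\le(qp)^{\ell/2}\|g\|_2$ by hypercontractivity~\cite[Chapter~10]{OD}, and $\|g\|_2^2=\langle1_B,g\rangle\le\beta^{1-1/p}\|g\|_p$.

\section{Some easy gaps and their consequences}\label{easy}

\begin{theorem}\label{thm:csp}
Let~$I_0$ be an instance, $c=\lp(I_0)$, $s=\ind(I_0)$ and $0<\varepsilon<(c-s)/2$. There is $\delta>0$ such that, for infinitely many~$N$, every linear relaxation of size at most $2^{N^\delta}$ on~$N$ variables has value more than $c-\varepsilon$ on some instance~$I$ with $\opt(I)\le s+\varepsilon$ and all weights $O(1/N)$.

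Suppose that~$I_0$ is a simple unweighted graph, with one symmetric function on all edges. Then~$I$ is a simple unweighted graph of bounded degree, with a homomorphism to~$I_0$ that is fixed in advance. It is regular if~$I_0$ is.
\end{theorem}

The proof is in Section~\ref{lower}. To apply the theorem, one small example suffices.

\begin{proof}[of Theorem~\ref{thm:bip}]
Let~$I_0$ be the tree formed by three paths of length two with a common end. It has seven vertices and six edges, and we select a fraction~$2/7$ of the vertices. Marginals~$1/2$ on the four inner vertices give $\lp(I_0)\ge4.5/6=3/4$. The function $\sum_{uv}(p_u+p_v-p_up_v)$ is convex when mass is moved between two coordinates, so it has an integral maximizer under $\sum p_v=2$. Two vertices cover at most four edges, so $\ind(I_0)=2/3$. Finally, a graph with a homomorphism to a tree is bipartite. \qed
\end{proof}

\begin{corollary}\label{cor}
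Let $\varepsilon>0$ and let $\kappa\in(0,1)$ be rational. For some $\delta>0$ and infinitely many~$N$, every linear relaxation of size at most $2^{N^\delta}$ fails as follows on some regular $N$-vertex graph.
\begin{enumerate}
\item For \textsc{min bisection}, it returns at most $\varepsilon|E|$, although every bisection cuts at least $(1/2-\varepsilon)|E|$ edges.
\item For the least edge expansion of a set of~$\kappa N$ vertices, it returns at most~$\varepsilon$, although every such set has expansion at least $1-\kappa-\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let~$I_0$ be one edge. For the equality function and density~$1/2$, we have $\lp=1$ and $\ind=1/2$. For conjunction and density~$\kappa$, we have $\lp=\kappa$ and $\ind=\kappa^2$. In a regular graph, a set of~$\kappa N$ vertices that induces a fraction~$w$ of the edges has expansion $1-w/\kappa$. \qed
\end{proof}

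Theorem~\ref{thm:csp} also has a converse.

\begin{proposition}
If $\kappa|V|$ is integral and all weights are at most~$w$, then $\opt(I)\ge\ind(I)-O(\sqrt w)$. The constant depends only on~$D$, $r$ and~$\kappa$.
\end{proposition}

\begin{proof}
Let $N=|V|\ge r/w$, which we may assume large. Sample from the best product distribution. The value has variance at most~$rw$, by the Efron--Stein inequality. So some sample has value $\ind(I)-O(\sqrt w)$ or more, and all counts correct up to $O(\sqrt N)$. If a value~$a$ is in surplus, at least $\kappa_aN/2$ variables that take it have weight at most $2r/(\kappa_aN)$. Changing $O(\sqrt N)$ such variables restores feasibility and costs $O(N^{-1/2})$. \qed
\end{proof}

Thus any gap that the basic program has on instances with vanishing weights is shared, up to an additive~$\varepsilon$, by all relaxations of size $2^{N^\delta}$. On such instances the basic program is optimal, for every CSP and every fixed~$\kappa$.

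\section{A lower bound for linear relaxations}\label{lower}

We call the elements of~$[n]$ \emph{sites}. A \emph{short-range system of degree~$R$} consists of:
\begin{itemize}
\item distributions~$\nu_U$ on~$\Z_q^U$, for $U\subseteq[n]$ with $|U|\le R$, that are consistent under marginalization;
\item a symmetric relation ``near'', with at most~$\sqrt n$ sites near each site, such that if $i\in U$ is near no other site of~$U$, then under~$\nu_U$ the coordinate~$z_i$ is uniform and independent of the others.
\end{itemize}
If~$f$ is a sum of functions of at most~$R$ sites each, let $\pE f$ be the sum of their expectations under these distributions.

\subsection{Lifting without new variables}

For a permutation~$\pi$ of~$[n]$ and $s,y\in\Z_q^n$, write $(s+y\circ\pi)_i=s_i+y_{\pi(i)}$.

\begin{lemma}\label{lift}
Fix $q\ge2$ and $0<\gamma\le0.03$. Let~$n$ be large, $R=\lfloor n^\gamma\rfloor$ and $t=\lfloor\sqrt R\rfloor$. Let $f:\Z_q^n\to[0,1]$ be a sum of functions of at most~$R$ sites, with $\pE f\le-\eta<0$ for some short-range system of degree~$R$. If the matrix
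\[
M\bigl((\pi,s),y\bigr)=f(s+y\circ\pi)
\]
is a sum of~$K$ nonnegative matrices of rank one, then $K\ge\eta2^t/3$.
\end{lemma}

\begin{proof}
Define the real function $P=\sum_{|a|\le R}\overline{\pE\chi_a}\,\chi_a$. It satisfies $\E[Pf]=\pE f$. For a set~$A$ of rows and a set~$B$ of columns, put
\[
W(A,B)=\E_{\pi,s,y}\bigl[1_A(\pi,s)\,1_B(y)\,P(s+y\circ\pi)\bigr].
\]
We will show that
\begin{equation}\label{rect}
W(A,B)\ge-3\cdot2^{-t}\qquad\text{for all }A,B.
\end{equation}
This is enough. Each rank-one term has entries at most~$1$, so it is a product of two $[0,1]$-valued functions, hence an average of indicators of rectangles. Therefore $-\eta\ge\E[Pf]\ge-3K2^{-t}$.

\smallskip\noindent\emph{Step 1: small rectangles.}
All Fourier coefficients of~$P$ have modulus at most~$1$. Apply Parseval and Cauchy--Schwarz for each fixed~$\pi$, and average over~$\pi$. This gives
\begin{equation}\label{small}
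|W(A,B)|\le\sqrt{\mathrm{dens}(A)\,\mathrm{dens}(B)}.
\end{equation}
Thanks to the shifts~$s$, the very large norm of~$P$ plays no role.

\smallskip\noindent\emph{Step 2: a partition.}
View a row as the sequence $(\pi(i),s_i)_{i\in[n]}$. Repeat the following as long as the remaining part of~$A$ has density at least~$4^{-t}$. Choose a maximal set $I\subseteq[n]$, possibly empty, on which at least a fraction $n^{-0.9|I|}$ of the remaining rows share a common restriction. Remove the remaining rows with this restriction; they form a piece~$A'$.

By maximality, a uniform row of~$A'$ satisfies
\begin{equation}\label{spread}
\Pr[\pi(i_1)=j_1,\dots,\pi(i_\ell)=j_\ell]\le(qn^{-0.9})^\ell
\end{equation}
for all distinct $i_1,\dots,i_\ell\notin I$ and all $j_1,\dots,j_\ell$. Moreover
\[
4^{-t}n^{-0.9|I|}\le\mathrm{dens}(A')\le(n-|I|)!/n!\le(e/n)^{|I|}.
\]
Hence $|I|\le t$ and $\mathrm{dens}(A')\ge(4n)^{-t}\ge2^{-R}$. In particular there are at most $(4n)^t$ pieces.

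For each piece, split~$B$ into at most~$q^t$ parts~$B'$ according to the values of~$y$ on~$\pi(I)$. By~(\ref{small}), the leftover rows contribute at least $-2^{-t}$ to $W(A,B)$. The rectangles with $\mathrm{dens}(B')<2^{-R}$ contribute in total at least $-(4nq)^t2^{-R/2}\ge-2^{-t}$.

Fix one of the other rectangles $A'\times B'$, and let $z=s+y\circ\pi$ for a uniform element of it. It remains to show that $\E P(z)\ge-2^{-t}$.

\smallskip\noindent\emph{Step 3: the coefficients.}
On this rectangle~$z_I$ is a constant~$\zeta$. Substituting it gives $P(z)=\sum_a c(a)\chi_a(z)$, where~$a$ is supported outside~$I$, $|a|\le R$, and $|c(a)|\le q^t$. If $|a|\le R-t$, the degree bound in~$P$ removes no term of~$c(a)$, so
\[
c(a)=q^{|I|}\,\pE\bigl[1_{z_I=\zeta}\,\overline{\chi_a}\bigr],\qquad\text{and hence}\qquad|c(a)|\le c(0).
\]
Call a set~$T$ \emph{tied} if it is disjoint from~$I$ and each of its sites is near another site of $T\cup I$. Call~$a$ tied if its support is. By the short-range property, $c(a)=0$ unless~$a$ is tied. We prove below that
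\begin{equation}\label{decay}
\Delta_\ell:=\sum_{a\text{ tied},\ |a|=\ell}|\E\chi_a(z)|\le4^{-\ell}\qquad(1\le\ell\le R).
\end{equation}
This gives $\E P(z)\ge c(0)(1-1/3)-q^t4^{t-R}\ge-2^{-t}$, and so~(\ref{rect}).

\smallskip\noindent\emph{Step 4: proof of~(\ref{decay}).}
We first count the ordered $\ell$-tuples that form a tied set~$T$. In the nearness graph on $T\cup I$, each component that avoids~$I$ has at least two sites. So there is a spanning forest whose roots are the sites of~$I$ and at most~$\ell/2$ sites of~$T$. There are at most $(\ell+|I|+1)^\ell\le(3R)^\ell$ ways to say, for every position in the tuple, that it is a root or which is its parent. A root then has~$n$ choices and any other position at most~$\sqrt n$. So there are at most $(3Rn^{3/4})^\ell$ tuples. By~(\ref{spread}), every $\ell$-set~$S$ satisfies
\begin{equation}\label{tied}
\Pr[\pi^{-1}(S)\text{ is tied}]\le(3qRn^{-0.15})^\ell.
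\end{equation}
Since~$y$ is independent of~$(\pi,s)$, Cauchy--Schwarz gives
\[
\Delta_\ell^2\le\Bigl(\E_\pi\sum_{|a|=\ell}\bigl|\E[\chi_a(s)\mid\pi]\bigr|^2\Bigr)\Bigl(\E_\pi\sum_{a\text{ tied},\ |a|=\ell}\bigl|\E_y\chi_a(y\circ\pi)\bigr|^2\Bigr),
\]
where~$\pi$ has its marginal distribution in~$A'$.

Let~$\beta_\pi$ be the density of $\{s:(\pi,s)\in A'\}$. Then $\E_\pi[1/\beta_\pi]\le1/\mathrm{dens}(A')\le2^R$. By~(\ref{level}) with $p=R$ and Jensen's inequality, the first factor is at most $4(qR)^\ell$.

In the second factor, sum over $a'=a\circ\pi^{-1}$ instead of~$a$. Each term $|\E_y\chi_{a'}(y)|^2$ is then multiplied by the probability in~(\ref{tied}), with~$S$ the support of~$a'$. By~(\ref{level}) again, this factor is at most $4(qR)^\ell(3qRn^{-0.15})^\ell$. So $\Delta_\ell^2\le16(3q^3n^{-0.06})^\ell\le16^{-\ell}$ for large~$n$. \qed
\end{proof}

\subsection{Short-range systems from girth}

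The next lemma adapts the local Gaussian construction of~\cite{CMM}. We need exact independence at long range, so we give a proof.

\begin{lemma}\label{girth}
Fix $q,d\ge2$ and $c_0,\eta>0$. There is $\gamma\in(0,0.03]$ such that the following holds for large~$n$. Let~$X$ be a $d$-regular graph on~$[n]$ of girth at least $c_0\log n$, with permutations $\sigma_{ij}=\sigma_{ji}^{-1}$ of~$\Z_q$ on its edges. Then there is a short-range system of degree $R=\lfloor n^\gamma\rfloor$ in which, for every edge~$ij$, we have $z_j=\sigma_{ij}(z_i)$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Choose $L=\Theta(\log n)$ such that the girth exceeds~$2L$ and $d^{L+1}\le\sqrt n$. Call two sites near if their distance is at most~$L$. Let~$Y$ be the graph on $[n]\times\Z_q$ that joins~$(i,a)$ to $(j,\sigma_{ij}(a))$ for each edge~$ij$. Its girth also exceeds~$2L$. For a constant $\theta\in(0,1)$, put $C_{uv}=\theta^{\mathrm{dist}_Y(u,v)}$ if this distance is at most~$L$, and $C_{uv}=0$ otherwise. We claim that $\Sigma=\theta C+(1-\theta)\mathrm{Id}$ is positive definite on every set~$U$ of at most~$qR$ vertices of~$Y$.

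Let~$H$ be the union of~$U$ and of all paths of length at most~$L$ between vertices of~$U$. It has at most $h=(qR)^2L$ vertices. Choose~$\gamma$ so small that $2h^2\theta^L<1-\theta$. Let~$N_j$ be the symmetric matrix that counts non-backtracking walks of length~$j$ in~$H$. By the girth, the walks of length at most~$L$ from a given vertex have distinct endpoints. So at most~$h^{m+1}$ walks from it have length in $(mL,(m+1)L]$. Hence $N(\tau)=\sum_j\tau^jN_j$ converges on~$[0,\theta]$, and its part with $j>L$ has row sums at most $2h^2\theta^L$.

Let~$A_H$ and~$D_H$ be the adjacency and degree matrices of~$H$. We have $N_1=A_H$, $N_2=A_H^2-D_H$, and $N_{j+1}=N_jA_H-N_{j-1}(D_H-\mathrm{Id})$ for $j\ge2$. This gives the classical identity
\[
N(\tau)\bigl(\mathrm{Id}-\tau A_H+\tau^2(D_H-\mathrm{Id})\bigr)=(1-\tau^2)\,\mathrm{Id}.
\]
So~$N(\tau)$ is nonsingular on~$[0,\theta]$. As $N(0)=\mathrm{Id}$, the matrix~$N(\theta)$ is positive definite. On $U\times U$, its part with $j\le L$ equals~$C$. The eigenvalues of~$C$ on~$U$ are therefore at least $-2h^2\theta^L$, which proves the claim.

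For a set of at most~$R$ sites, draw centered Gaussians~$g_{i,a}$ with covariance~$\Sigma$, and let $z_i=\arg\max_ag_{i,a}$. These distributions are consistent. A path in~$Y$ projects to a non-backtracking walk in~$X$. So the~$q$ Gaussians of a site are independent and standard, and they are independent of those of all sites not near it. This gives the short-range property. For the same reason, for an edge~$ij$ the~$q$ pairs $(g_{i,a},g_{j,\sigma_{ij}(a)})$ are independent, each with correlation~$\theta^2$. If~$\theta$ is close enough to~$1$ in terms of~$q$ and~$\eta$, both maxima occur in the same pair with probability at least $1-\eta$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:csp}}

\noindent\emph{The instance.}
Let~$V_0$ be the variable set of~$I_0$. Take a rational optimal solution $(p_v,\mu_e)$ of its basic program, with common denominator $q\ge2$. For each $v\in V_0$, fix $F_v:\Z_q\to D$ that maps the uniform distribution to~$p_v$. Write each~$\mu_e$ as a list of~$q$ tuples. This gives permutations $g_{e,1},\dots,g_{e,r}$ of~$\Z_q$ such that $(F_{v_j}(g_{e,j}(a)))_{j\le r}$ has law~$\mu_e$ for uniform~$a$.

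By~\cite{LPS}, for arbitrarily large~$d$ there are infinitely many $d$-regular graphs~$X$ on~$n$ vertices with girth $\Omega_d(\log n)$, in which all eigenvalues but the largest have absolute value at most~$2\sqrt d$. Put independent uniform permutations $\sigma_{ij}=\sigma_{ji}^{-1}$ on the edges of~$X$.

The variables of the new instance~$I$ are the triples~$(i,v,g)$, where $i\in[n]$, $v\in V_0$, and~$g$ is a permutation of~$\Z_q$. So $N=n|V_0|q!$. To sample a constraint, draw $e=(\varphi,v_1,\dots,v_r)$ from~$I_0$. Then draw uniformly a site~$i_0$, distinct neighbors $i_1,\dots,i_r$ of~$i_0$, and a permutation~$h$ of~$\Z_q$. Apply~$\varphi$ to the variables
\[
(i_j,\ v_j,\ g_{e,j}\circ h\circ\sigma_{i_ji_0}),\qquad j=1,\dots,r.
\]
All weights are $O(1/N)$. In the graph case, an edge of~$I$ determines~$e$, $i_1$ and~$i_2$, then~$i_0$ by the girth, and then~$h$. So~$I$ is simple and unweighted, and $(i,v,g)\mapsto v$ is a homomorphism. The degree of~$(i,v,g)$ is $d(d-1)$ times that of~$v$.

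\smallskip\noindent\emph{The optimum is small.}
Fix a feasible assignment~$x$. Let~$p'_{i,v}$ be the distribution of~$x_{i,v,g}$ for uniform~$g$, and let~$p'_v$ be its average over~$i$. The~$p'_v$ average to~$\kappa$. Extend~$\varphi$ multilinearly to distributions. The~$r$ permutations~$\sigma_{i_ji_0}$ are independent and uniform, so
\[
\E_\sigma\val_I(x)=\E\,\varphi(p'_{i_1,v_1},\dots,p'_{i_r,v_r}).
\]
Drawing the neighbors independently changes this by at most~$r^2/d$. Each argument can then be replaced by its average over the neighbors of~$i_0$. By the eigenvalue bound, that average is at expected $\ell_1$-distance at most $2|D|/\sqrt d$ from~$p'_{v_j}$. So, for large~$d$,
\[
\E_\sigma\val_I(x)\le\ind(I_0)+r^2/d+2r|D|/\sqrt d\le s+\varepsilon/2.
\]
Each of the~$dn/2$ permutations affects the value by at most $2r/(dn)$. By McDiarmid's inequality, $\val_I(x)>s+\varepsilon$ has probability at most $\exp(-\varepsilon^2dn/(4r^2))$. There are at most $|D|^{n|V_0|q!}$ assignments, and~$q$ does not depend on~$d$. So for a large constant~$d$ we can fix~$\sigma$ with $\opt(I)\le s+\varepsilon$.

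\smallskip\noindent\emph{The local value is large.}
For $z\in\Z_q^n$ define $x(z)_{i,v,g}=F_v(g(z_i))$. This assignment is feasible for every~$z$, because~$g(z_i)$ is uniform when~$g$ is. Put
\[
f(z)=c-\varepsilon-\val_I(x(z))\in[0,1].
\]
Now $\val_I(x(z))$ is an average, over $(i_0,\dots,i_r)$, of nonnegative functions of these sites. Such a function equals~$c$ when $\sigma_{i_ji_0}(z_{i_j})=z_{i_0}$ for all~$j$, since~$h(z_{i_0})$ is uniform. Lemma~\ref{girth} with $\eta=\varepsilon/(2r)$ therefore gives $\pE f\le-\varepsilon/2$.

\smallskip\noindent\emph{Relabeling.}
Given a permutation~$\pi$ of~$[n]$ and $b\in\Z_q^n$, rename each variable $(i,v,g)$ as $(\pi(i),v,g(b_i+\cdot))$. The resulting instance~$I_{\pi,b}$ is isomorphic to~$I$, has the same projection to~$V_0$, and satisfies
\[
c-\varepsilon-\val_{I_{\pi,b}}(x(y))=f(b+y\circ\pi).
\]
Suppose that a relaxation of size~$K$ has value at most $c-\varepsilon$ on all these instances. Then~(\ref{farkas}) and Lemma~\ref{lift} give $K+1\ge\varepsilon2^t/6$, where $t=N^{\Omega(1)}$. \qed

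\section{A 0.92-approximation by local search}\label{algo}

The notation of this section and the next is independent of that used above.

\subsection{The search}

There are~$N$ tokens. The \emph{color} of token~$i$ is a list $u_i=(u_{i0},\dots,u_{ir})$ of \emph{counters}. Each counter lies in $\Xi=\{-1+\delta/2,-1+3\delta/2,\dots,1-\delta/2\}$, where~$2/\delta$ is an integer. Put $m_i=u_{i0}$ and $G_{ij}=\langle u_i,u_j\rangle$.

A function $F(m,G)=\sum_e\omega_ef_e$ with $\omega_e\ge0$ is \emph{$K$-admissible} if:
\begin{itemize}
\item each~$f_e$ is a smooth concave function of the entries of~$(m,G)$ indexed by at most two tokens, with partial derivatives of orders $1$, $2$ and $3$ bounded by~$K$;
\item the terms that involve any given token have total weight at most~$K/N$.
\end{itemize}
Its potential is $H=\beta\bigl(NF-\eta\sum_i|u_i|^2\bigr)$. One step of \texttt{SEARCH} picks a counter and a sign uniformly, and proposes to move that counter by~$\pm\delta$. The move is rejected if it leaves~$\Xi$. Otherwise it is accepted with probability $1/(1+e^{-\Delta H})$, where~$\Delta H$ is the change in potential. The number of steps is uniform in $\{0,\dots,CN^2-1\}$.

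\begin{proposition}\label{search}
For all~$K$ and $\eta\in(0,1)$ there are constants $r,\beta,\delta,C$ with the following property. For every $K$-admissible~$F$, every initial coloring and every $x\in\{0,1\}^N$, the output of \texttt{SEARCH} satisfies $\E F(m,G)\ge F(x,xx^{\mathsf T})-2\eta$.
\end{proposition}

This is proved in Section~\ref{analysis}.

\subsection{The algorithm}

Let~$J$ be a large integer of order~$\varepsilon^{-12}$, and let $e_0=(1,0,\dots,0)$.

\smallskip\noindent
\textbf{1.} Keep only the $k+\lceil k/\varepsilon\rceil$ vertices of largest weighted degree, or all vertices if there are fewer. An edge with one remaining end becomes a loop. This keeps a fraction $1-\varepsilon$ of the optimum~\cite[Observation~6]{Man}. From now on~$n$ and~$\opt$ refer to this graph, scaled to total weight~$1$. A random $k$-set shows that $\opt\ge\kappa:=k/n\ge\varepsilon/3$. If $n\le J$, use exhaustive search.

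\smallskip\noindent
\textbf{2.} Replace each vertex~$v$, of weighted degree~$d_v$, by $n_v=\lfloor nd_v\rfloor+1$ tokens of mass $\mu_i=1/(nn_v)$. Spread the weight of each edge evenly over the pairs of tokens of its ends, and that of each loop over loops at the tokens. Call these weights~$\omega_{ij}$. There are $N\le3n$ tokens, each with mass~$\mu_i$ and degree~$d_i$ at most~$3/N$.

\smallskip\noindent
\textbf{3.} Let~$\mathcal P_1$ be the trivial partition of the tokens. For $t=1,\dots,J^2$, do the following. For every class $A\in\mathcal P_t$, guess a number $p_A\in\{0,1/J,\dots,1\}$. Run \texttt{SEARCH} with $\eta=1/J$ on $F=\sum\omega_{ij}f_{ij}-J\cdot\Pen$, where
\begin{align*}
f_{ij}&=-\tfrac1J\log\bigl(e^{-J}+e^{-J(m_i+m_j)}+e^{-J(m_i+m_j-G_{ij})}\bigr),\\
\Pen&=\sum_{A\in\mathcal P_t}\mu(A)\,|\bar u_A-p_Ae_0|^2+\sum_i(\mu_i+d_i)\sqrt{(G_{ii}-m_i)^2+J^{-4}},
\end{align*}
and~$\bar u_A$ is the $\mu$-average of~$u$ on~$A$. Let~$u^t$ be the output. Split the classes by color to obtain~$\mathcal P_{t+1}$.

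\smallskip\noindent
\textbf{4.} Represent each vertex by one of its tokens, uniformly and independently. For every union of final classes, take the vertices represented in it. Bring this set to size~$k$, by repeatedly deleting a vertex of least loss or by adding arbitrary vertices.

\smallskip\noindent
\textbf{5.} Return the best set found, over all guesses and all unions.

\smallskip
The first sum in~$\Pen$ equals
\[
\sum_A\sum_{i,j\in A}\frac{\mu_i\mu_j}{\mu(A)}\bigl(G_{ij}-p_Am_i-p_Am_j+p_A^2\bigr).
\]
Its terms are affine, and those that involve~$i$ have weight at most~$2\mu_i$. So~$F$ is $K$-admissible, with~$K$ depending only on~$J$. The numbers of colors, classes, guesses and unions are therefore constants. A step of \texttt{SEARCH} evaluates~$O(n)$ terms, so the total cost is $O_\varepsilon(n^3)$.

\subsection{Proof of Theorem~\ref{thm:alg}}

Let $c(p,p',\rho)$ be the probability that at least one of two standard Gaussians with correlation~$\rho$ falls below its threshold, the thresholds being the quantiles of order~$p$ and~$p'$. The constant~$\alpha$ is the infimum of $c(p,p',\rho)/\Pr[Y\vee Y']$, over Boolean random variables $Y,Y'$ with means $p,p'$ and correlation~$\rho$. We take the bound $\alpha>0.92$ from the computer-assisted analysis of Raghavendra and Tan~\cite{RT}; see also~\cite[Section~4]{AuS}.

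Put $\sigma=\sqrt{p(1-p)}$ and $\sigma'=\sqrt{p'(1-p')}$. For all $p,p'\in[0,1]$ and $\rho\in[-1,1]$,
\begin{equation}\label{round}
c(p,p',\rho)\ge\alpha\min\{1,\ p+p',\ p+p'-pp'-\rho\sigma\sigma'\}.
\end{equation}
This is the definition of~$\alpha$ when $pp'+\rho\sigma\sigma'$ lies in $[\max\{0,p+p'-1\},\min\{p,p'\}]$. Above this interval, use $c\ge\max\{p,p'\}$. Below it, raise~$\rho$ until the interval is reached; this does not increase~$c$.

\smallskip\noindent\emph{The right guesses.}
Let~$x$ be the indicator of the tokens of an optimal solution. Follow the branch in which every~$p_A$ is within~$1/J$ of the $\mu$-average of~$x$ on~$A$. Put $\phi_{ij}=\min\{1,m_i+m_j,m_i+m_j-G_{ij}\}$, so that $\phi_{ij}-2/J\le f_{ij}\le\phi_{ij}\le1$. Then $F(x,xx^{\mathsf T})\ge\opt-6/J$. By Proposition~\ref{search}, in every round
\begin{equation}\label{rounds}
\E\sum\omega_{ij}\phi_{ij}(u^t)\ge\opt-8/J,\qquad\E\,\Pen_t\le2/J.
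\end{equation}

\smallskip\noindent\emph{Combining rounds.}
We use an energy argument as in~\cite{FK}. Let~$\Pi_t$ be $\mu$-averaging over the classes of~$\mathcal P_t$, and let~$\|\cdot\|$ be the norm of~$L^2(\mu)$. Cut the rounds into~$J$ blocks of~$J$ consecutive rounds, and pick a block uniformly. Let~$t_0$ be its first round. For~$t$ in the block, write
\[
u^t=(\Pi_{t_0}x)\,e_0+z^t+y^t,\qquad z^t=u^t-\Pi_tu^t.
\]
Then $\|y^t\|\le\sqrt{\Pen_t}+1/J+\|\Pi_tx-\Pi_{t_0}x\|$. The square of the last term is at most $\|\Pi_{t_0+J}x\|^2-\|\Pi_{t_0}x\|^2$, and these differences sum to at most~$1$ over the blocks. So the average of~$\|y^t\|^2$ over the block has expectation $O(1/J)$.

Also $\|z^t\|^2\le\|u^t\|^2\le1+\Pen_t$. For $t'<t$, the function~$z^{t'}$ is constant on the classes of~$\mathcal P_t$, so each of its coordinates is orthogonal to each coordinate of~$z^t$.

Concatenate over the block: let $U_i=J^{-1/2}(u_i^t)_t$ and $E_0=J^{-1/2}(e_0)_t$. Then $\bar m_i=\langle U_i,E_0\rangle$ and $\bar G_{ij}=\langle U_i,U_j\rangle$ are the block averages of~$m_i$ and~$G_{ij}$. Put $W_i=U_i-\bar m_iE_0$. For a unit vector $a=(a^t)_t$ orthogonal to~$E_0$, we have $\langle W_i,a\rangle=J^{-1/2}\sum_t\langle z^t_i+y^t_i,a^t\rangle$. The orthogonality of the~$z^t$ gives
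\[
\lambda:=\max_{|a|=1}\sum_i\mu_i\langle W_i,a\rangle^2\le\frac2J\Bigl(1+\sum_t\Pen_t\Bigr)+\frac2J\sum_t\|y^t\|^2 .
\]
So $\E\lambda=O(1/J)$. Put $\Delta_i=|\bar G_{ii}-\bar m_i|$. By~(\ref{rounds}) and convexity, $\E\sum(\mu_i+d_i)\Delta_i\le2/J$.

\smallskip\noindent\emph{A good union exists.}
Put $p_i=\max\{\bar m_i,0\}$ and $\sigma_i^2=p_i(1-p_i)$. Since $|W_i|^2=\bar G_{ii}-\bar m_i^2$, both $|p_i-\bar m_i|$ and $\bigl|\sigma_i^2-|W_i|^2\bigr|$ are at most~$\Delta_i$. Let $\hat W_i=W_i/|W_i|$, or a fixed unit vector if $W_i=0$, and let $\rho_{ij}=\langle\hat W_i,\hat W_j\rangle$. Draw a standard Gaussian vector~$g$. Let~$X$ be the set of tokens for which $\langle g,\hat W_i\rangle$ is below the quantile of order~$p_i$. This set is a union of final classes.

By~(\ref{round}), $X$ covers~$ij$ with probability at least $\alpha\phi_{ij}(\bar m,\bar G)-O(\sqrt{\Delta_i}+\sqrt{\Delta_j})$. This includes loops, and it is trivial if~$\Delta_i$ or~$\Delta_j$ exceeds~$1$. By the concavity of~$\phi_{ij}$ and~(\ref{rounds}), the expected weight covered by~$X$ is at least $\alpha\,\opt-O(J^{-1/2})$.

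Next we bound the mass of~$X$. In each round $|\sum\mu_im_i-\kappa|\le\sqrt{\Pen_t}+1/J$, so $\E|\sum\mu_ip_i-\kappa|=O(J^{-1/2})$. Functions of two Gaussians with correlation~$\rho$ have correlation at most~$|\rho|$. Hence
\[
\mathrm{Var}_g\,\mu(X)\le\sum_{i,j}\mu_i\mu_j|\rho_{ij}|\sigma_i\sigma_j\le\Bigl(\sum_{i,j}\mu_i\mu_j\rho_{ij}^2\sigma_i^2\Bigr)^{1/2}\le\Bigl(\lambda+\sum_i\mu_i\Delta_i\Bigr)^{1/2}.
\]
It follows that $\E|\mu(X)-\kappa|=O(J^{-1/4})$.

Let~$S$ be the set of vertices represented in~$X$. Given~$X$, it covers in expectation the same weight as~$X$, and~$|S|/n$ has mean~$\mu(X)$ and variance at most $1/n\le1/J$. The losses from deleting single vertices sum to at most the covered weight. So, when $|S|>k$, Step~4 keeps at least a fraction~$k/|S|$ of that weight. Its expected loss is thus at most $\E\bigl||S|-k\bigr|/k=O(J^{-1/4}/\kappa)$.

Since $\opt\ge\kappa\ge\varepsilon/3$, the total error is at most $\varepsilon\,\opt$ by the choice of~$J$. With Step~1, the ratio is at least $\alpha-2\varepsilon$. Replacing~$\varepsilon$ by~$\varepsilon/2$ ends the proof. \qed

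\section{Analysis of \texttt{SEARCH}}\label{analysis}

\subsection{Two tests for a reversible chain}

We do not need the chain to mix. The entropy argument below is a discrete-time form of local stationarity~\cite{LMRRW}. The second inequality of the lemma will give second-order information on the potential.

\begin{lemma}\label{tests}
Consider a finite reversible chain whose stationary probabilities are all at least~$e^{-L}$, with $L\ge1$. Let~$u$ be its state at a uniform time in $\{0,\dots,T-1\}$, let~$u'$ be the next state, and put $h^2=6L/T$. Let~$\theta$ be an antisymmetric function of two states, and $D(u)=\E[\theta(u,u')\mid u]$. If $|\theta|\le B$ and $|D(u')-D(u)|\le\Lambda$ on all transitions, then
\[
|\E D(u)|\le hB,\qquad\E\bigl[\theta(u,u')(D(u')-D(u))\bigr]\le h^2B^2/2+hB\Lambda.
\]
\end{lemma}

\begin{proof}
Let~$\pi$ be the stationary law, $\nu_t$ the law at time~$t$, and~$Q_t$ the joint law at times~$t$ and~$t+1$. By reversibility,
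\[
\mathrm{KL}(Q_t\|Q_{t+1}^{\mathsf T})=\mathrm{KL}(\nu_t\|\pi)-\mathrm{KL}(\nu_{t+1}\|\pi).
\]
Let~$Q$ and~$Q'$ be the averages of~$Q_t$ and~$Q_{t+1}^{\mathsf T}$ over $t<T$. By convexity $\mathrm{KL}(Q\|Q')\le L/T$, and clearly $\|Q'-Q^{\mathsf T}\|_1\le2/T$. Both quantities dominate the squared $\ell_2$-distance between square roots. So $\sum(\sqrt Q-\sqrt{Q^{\mathsf T}})^2\le h^2$. By Cauchy--Schwarz, every antisymmetric~$A$ satisfies
\[
|\E A|=\tfrac12\Bigl|\sum(Q-Q^{\mathsf T})A\Bigr|\le h\,(\E A^2)^{1/2}.
\]
Taking $A=\theta$ gives the first inequality. For the second, take $A=\theta\cdot(D(u)+D(u'))$ and put $s^2=\E D(u)^2$. We get
\[
2s^2+\E\bigl[\theta\cdot(D(u')-D(u))\bigr]\le hB(2s+\Lambda),
\]
and $2hBs-2s^2\le h^2B^2/2$. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{search}}

We choose $r$, $\beta$, $\delta$ and~$C$ in this order. Constants in~$O(\cdot)$ may depend on $K,\eta,r,\beta$, but not on $\delta,C,N$. Let $a,b,c$ range over the $M=N(r+1)$ counters. By admissibility, with suprema over $[-2,2]^M$, every~$a$ satisfies
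\begin{equation}\label{smooth}
\sup|\partial_aH|+\sum_b\sup|\partial_a\partial_bH|+\sum_{b,c}\sup|\partial_a\partial_b\partial_cH|=O(1).
\end{equation}
The chain is reversible for the law proportional to~$e^H$, so we may take $L=O(N\log(2/\delta))$. Choose~$C$ so that $h^2\le\delta^4/N$.

\smallskip\noindent\emph{Test fields.}
Let~$V$ be a vector field in which each~$V_a$ is a polynomial, of bounded degree and coefficients, in the counters of the token that owns~$a$. Put $Z_V=\mathrm{div}\,V+V\cdot\nabla H$. For $s=\pm1$ define $\theta(u,u+s\delta e_a)=sV_a(u+s\delta e_a/2)$, and let~$\theta$ be zero on other pairs. This function is antisymmetric. Put
\[
\widetilde D=\frac1{2M}\sum_a\Psi_a,\qquad\Psi_a(u,\delta)=\sum_{s=\pm1}\frac{sV_a(u+s\delta e_a/2)}{1+\exp\bigl(H(u)-H(u+s\delta e_a)\bigr)}.
\]
This is the drift~$D$, except that it includes the moves that leave~$\Xi$. The midpoints of those moves lie on the faces $u_a=s$. So $D\ge\widetilde D$ if~$V$ is \emph{inward}, that is, if $sV_a\le0$ on these faces. And $D=\widetilde D$ if~$V$ is \emph{tangent}, that is, if $V_a=0$ on them.

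At $\delta=0$ we have $\Psi_a=0$ and $\partial_\delta\Psi_a=(\partial_aV_a+V_a\partial_aH)/2$. Also $\partial_\delta^2\Psi_a=O(1)$. Each term of $\partial_b\partial_\delta^2\Psi_a$ either contains a $b$-derivative of~$V_a$, which vanishes unless~$a$ and~$b$ belong to one token, or is $O(\sup|\partial_a\partial_bH|+\sup|\partial_a^2\partial_bH|)$. By~(\ref{smooth}), these terms sum over~$a$ to~$O(1)$. Taylor's formula now gives
\[
\widetilde D=\frac{\delta}{4M}(Z_V+\mathcal R),\qquad\mathcal R=O(\delta N),\qquad\partial_b\mathcal R=O(\delta).
\]
By the first inequality of Lemma~\ref{tests},
\begin{equation}\label{first}
\E Z_V\le O(\delta N)\qquad\text{for inward }V.
\end{equation}

By~(\ref{smooth}), $\partial_aZ_V$ and~$\partial_a^2Z_V$ are~$O(1)$. So a move~$s\delta e_a$ changes~$\widetilde D$ by $\frac{\delta^2}{4M}(s\,\partial_aZ_V+O(\delta))$. The factor $1/(1+e^{-\Delta H})$ is $1/2+O(\delta)$. For tangent~$V$ we may thus take $\Lambda=O(\delta^2/N)$, and
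\[
\E\bigl[\theta\cdot(D(u')-D(u))\bigm|u\bigr]=\frac{\delta^2}{8M^2}\bigl(V\cdot\nabla Z_V+O(\delta N)\bigr).
\]
By the second inequality of Lemma~\ref{tests},
\begin{equation}\label{second}
\E[V\cdot\nabla Z_V]\le O(\delta N)\qquad\text{for tangent }V.
\end{equation}

\smallskip\noindent\emph{Comparison with~$x$.}
Put $\Phi=H/(\beta N)=F-\eta\tau$, where $\tau=\frac1N\sum_iG_{ii}$. Let~$\ell$ and~$B$ be the gradients of~$\Phi$ with respect to~$m$ and~$G$ at the current coloring, and let $\xi=x-m$. The field $W_{i0}=\xi_i$, $W_{ij}=-u_{ij}/2$ ($j\ge1$) is inward. It satisfies
\[
W\cdot\nabla\Phi=\langle\ell,\xi\rangle+\bigl\langle B,\ \xi m^{\mathsf T}+m\xi^{\mathsf T}-(G-mm^{\mathsf T})\bigr\rangle .
\]
Adding~$\xi\xi^{\mathsf T}$ to the last matrix gives $xx^{\mathsf T}-G$. So, by concavity in~$(m,G)$,
\begin{equation}\label{concave}
F(x,xx^{\mathsf T})-\eta-F(m,G)+\eta\tau\le W\cdot\nabla\Phi+\xi^{\mathsf T}B\xi.
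\end{equation}
By~(\ref{first}), $\E[W\cdot\nabla\Phi]\le(r+1)/\beta+O(\delta)$.

To bound the last term of~(\ref{concave}), fix $j\ge1$. Let~$V$ have components $V_{ij}=v_i:=\xi_i(1-u_{ij}^2)$, and let~$V'$ have components $V'_{ij}=V_{ij}\,\partial_{ij}V_{ij}$, all other components being zero. Both fields are tangent. Since~$\xi$ does not depend on the counters~$u_{ij}$,
\[
V\cdot\nabla Z_V=\nabla^2H(V,V)+Z_{V'}-\sum_i(\partial_{ij}V_{ij})^2.
\]
The last sum is at most~$16N$. Apply~(\ref{second}) to~$V$ and~(\ref{first}) to~$-V'$. We obtain
\[
\E\,\nabla^2\Phi(V,V)\le16/\beta+O(\delta).
\]

By the chain rule, $\nabla^2\Phi(V,V)$ is $2v^{\mathsf T}Bv$ plus the second derivative of~$F$ in the direction $\dot G_{ii'}=u_{ij}v_{i'}+v_iu_{i'j}$. Now
\[
|\dot G_{ii'}|\le2(|u_{ij}|+|u_{i'j}|),\qquad|v_iv_{i'}-\xi_i\xi_{i'}|\le4(u_{ij}^2+u_{i'j}^2).
\]
By admissibility there is therefore a constant~$C_K$, depending only on~$K$, with
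\[
\nabla^2\Phi(V,V)\ge2\,\xi^{\mathsf T}B\xi-\frac{C_K}N\sum_iu_{ij}^2.
\]
Averaging over $j=1,\dots,r$ gives $\E\,\xi^{\mathsf T}B\xi\le8/\beta+\frac{C_K}{2r}\E\tau+O(\delta)$.

Choose $r\ge C_K/(2\eta)$, so that the term in~$\tau$ is absorbed by the left side of~(\ref{concave}). Then
\[
F(x,xx^{\mathsf T})-\E F(m,G)\le\eta+(r+9)/\beta+O(\delta).
\]
This is at most~$2\eta$ for $\beta=2(r+9)/\eta$ and~$\delta$ small enough. \qed

\end{document}
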